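\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Wide Gaps and the Hardness of Modularity Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modularity density has been used to cluster networks since 2008, but it has remained open whether maximizing it is NP-hard.
We prove that it is, even on connected $5$-regular graphs, and that on connected $18$-regular graphs with $n$ vertices it is NP-hard to approximate within $n^{1/3-\varepsilon}$.
For every rational resolution parameter in $(0,1)$ we also find the exact degree at which approximation within a polylogarithmic factor becomes NP-hard.
The proof treats the objective as a residual $k$-means cost and controls its optimum by wide gaps.
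\end{abstract}

\section{Introduction}

Li, Zhang, Wang, Zhang and Chen \cite{Li} introduced \emph{modularity density} as a quality function for community detection, in order to mitigate the tendency of modularity to overlook small communities.
Let $G$ be a simple unweighted graph with $n$ vertices.
For a vertex set $C$, let $e(C)$ be the number of edges inside $C$ and $\partial(C)$ the number of edges leaving it.
A clustering $\Gamma$ is a partition of the vertices into any number of non-empty sets.
For a resolution parameter $\lambda\in(0,1)$, its modularity density is
\begin{equation}\label{eq:D}
D_\lambda(\Gamma)=\sum_{C\in\Gamma}\frac{4\lambda\, e(C)-2(1-\lambda)\,\partial(C)}{|C|}.
\end{equation}
The standard choice is $\lambda=1/2$, for which a cluster contributes $(2e(C)-\partial(C))/|C|$.
We write $\OPT(G)$ for the maximum of (\ref{eq:D}).
To approximate it within a factor $f$ means to compute a number between $\OPT(G)/f$ and $\OPT(G)$.

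Is it hard to compute $\OPT(G)$?
NP-hardness was asserted in \cite{Li} on the grounds that there are very many partitions.
Costa \cite{Costa} pointed out that this is no proof and asked for a reduction.
Sukeda, Miyauchi and Takeda \cite{SMT} proved hardness of a constrained variant and left the original problem open.

We settle the problem and go on to approximation.
For a fixed rational $\lambda\in(0,1)$ the results are the following.
\begin{itemize}
\item Maximizing $D_\lambda$ is NP-hard. So is approximating the maximum within $n^{1/3-\varepsilon}$ for any $\varepsilon\in(0,1/3)$, even on connected regular graphs of a suitable constant degree. For $\lambda=1/2$, degree $18$ suffices (Theorem \ref{th:main}).
\item Whenever $(1-\lambda)d>2$, there is $c>0$ for which approximation within $n^c$ is NP-hard on connected $d$-regular graphs. Under randomized reductions any $c<1/3$ can be taken (Theorem \ref{th:main}).
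\item For all the remaining degrees $d\ge3$, there is a polynomial-time algorithm on $d$-regular graphs with ratio $O(\log^3 n)$. If $(1-\lambda)d<2$, the ratio is constant (Theorem \ref{th:alg}).
\end{itemize}
For the standard objective, then, degree $3$ admits a constant factor, degree $4$ admits a polylogarithmic factor, and from degree $5$ on a polynomial factor is unavoidable unless $\mathrm P=\mathrm{NP}$.

Section \ref{sec:prev} reviews the literature and the origin of our tools.
Section \ref{sec:residual} rewrites modularity density of regular graphs as a residual $k$-means objective.
In Section \ref{sec:gap} we build hard instances for that objective.
They are not regular, so they do not yet say anything about modularity density.
Section \ref{sec:embedding} repairs this by an embedding.
Section \ref{sec:low} contains the algorithms, and Sections \ref{sec:discussion} and \ref{sec:conclusions} comment on the results and on what is left open.

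\section{Previous Work}\label{sec:prev}

For ordinary modularity, Brandes et al.\ \cite{Brandes} proved NP-hardness, and Dinh, Li and Thai \cite{Dinh} ruled out constant multiplicative factors.
Modularity is a sum of fixed weights over the pairs of vertices that share a cluster.
In (\ref{eq:D}) the weight of a pair depends on the size of its cluster, so those results do not apply.

Most work on modularity density concerns heuristics and exact mathematical programming methods; see \cite{SMT} for an overview.
The strongest earlier hardness result known to us is also in \cite{SMT}.
It states that maximizing $D_{1/2}$ is NP-hard \emph{if the clustering must have at least two clusters}.
Its authors stress that this does not imply hardness of the original problem.
They also show that a subproblem arising in column generation is NP-hard.
We know of no earlier inapproximability result.

Two neighbouring problems are much easier.
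A single set maximizing $(2e(C)-\partial(C))/|C|$ can be found in polynomial time \cite{MK}.
Maximizing $\sum_{C\in\Gamma}e(C)/|C|$, with no penalty, is NP-hard even on cubic graphs \cite{BCC}, but has a $2$-approximation \cite{Aziz}.

Our plan has a parallel in K{\l}opotek's note \cite{Klopotek} on Kleinberg's clustering axioms.
Adding a constant $\Delta$ to all squared distances between $n$ points raises the cost of every $k$-means clustering by $(n-k)\Delta/2$.
K{\l}opotek therefore measures the gaps between clusters against the \emph{residual} cost, which is left when such a uniform term is removed.
A gap that is wide in this sense serves to fix the optimum in advance.
It can be arranged for a pseudo-distance that is not Euclidean, and it survives the later embedding into a Euclidean space of high dimension.
We take three analogous steps: we pass to the residual, enforce wide gaps on an inadmissible instance, and embed that instance in a larger admissible one.
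Regularity takes the place of being Euclidean.
Since $k$ is free in our problem, the gap construction and the embedding have to be different, and from \cite{Klopotek} we take the shift identity, which we recompute.

The constant shift itself is older \cite{Lingoes,Roth}, as is the link between graph objectives of this type and kernel $k$-means \cite{Dhillon,Li}.
Our blocks are strictly balanced graphs, built by spreading edges evenly around a cycle in the spirit of \cite{RV}.
Encoding independent sets as set packings goes back to Karp \cite{Karp}.
We also use the edge switching of Erd\H{o}s and Sachs \cite{ES} and, in Section \ref{sec:low}, the short cycle argument of Erd\H{o}s and P\'osa \cite{EP}.

\section{Residual Form of Modularity Density}\label{sec:residual}

From now on an integer $d\ge3$ and a rational $\lambda\in(0,1)$ are fixed.
Constants in $O$, $\Omega$ and $\Theta$ depend only on them.
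Graphs are simple unless we say otherwise, and $|F|$ is the number of vertices of a graph $F$.

Let $(a_{uv})$ be the adjacency matrix of $G$ and let $\Delta>1$.
Define a pseudo-distance by $\delta(u,u)=0$ and $\delta(u,v)^2=\Delta-a_{uv}$ for $u\ne v$.
The $k$-means cost of a clustering $\Gamma$ with $k$ clusters is
\begin{equation}\label{eq:Q}
Q(\Gamma,\delta)=\sum_{C\in\Gamma}\frac1{2|C|}\sum_{u,v\in C}\delta(u,v)^2
=(n-k)\frac\Delta2-\sum_{C\in\Gamma}\frac{e(C)}{|C|}.
\end{equation}
The residual $Q(\Gamma,\delta)-(n-k)\Delta/2$ does not depend on $\Delta$.
When $k$ is free, the shift acts as a fixed payment per cluster.
We shall see that the degree of a regular graph acts in the same way.

\begin{definition}
The \emph{price} is $\tau=(1-\lambda)d/2$, so that $0<\tau<d/2$.
In any graph $F$, regular or not, the \emph{surplus} of a vertex set $X$ is
$$s(X)=e(X)-\tau|X|.$$
The \emph{profit} of a non-empty set $X$ is $s(X)/|X|$.
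A \emph{packing} is a family, possibly empty, of pairwise disjoint non-empty vertex sets, and its profit is the sum of the profits of its members.
The largest profit of a packing in $F$ is denoted by $\Phi(F)$.
\end{definition}

\begin{theorem}\label{th:residual}
If $G$ is $d$-regular and $\Gamma$ has $k$ clusters, then
\begin{equation}\label{eq:res}
\frac14D_\lambda(\Gamma)=\sum_{C\in\Gamma}\frac{s(C)}{|C|}
=-\Bigl(Q(\Gamma,\delta)-(n-k)\frac\Delta2\Bigr)-\tau k .
\end{equation}
A packing of profit $P$ can be turned in polynomial time into a clustering with $D_\lambda\ge4\lambda P$. In particular,
$$4\lambda\,\Phi(G)\le\OPT(G)\le4\,\Phi(G).$$
\end{theorem}

\begin{proof}
Since $\partial(C)=d|C|-2e(C)$, the numerator in (\ref{eq:D}) equals $4s(C)$.
With (\ref{eq:Q}) this gives (\ref{eq:res}).
Every clustering is a packing, so $\OPT(G)\le4\Phi(G)$.

Given a packing of profit $P$, collect the uncovered vertices, if there are any, in one more cluster.
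Its profit is at least $-\tau$, so the resulting clustering $\Gamma_1$ has $D_\lambda(\Gamma_1)\ge4P-2(1-\lambda)d$.
The clustering $\Gamma_0$ with a single cluster has $D_\lambda(\Gamma_0)=2\lambda d$.
Hence
$$\lambda D_\lambda(\Gamma_1)+(1-\lambda)D_\lambda(\Gamma_0)\ge4\lambda P,$$
and we return the better of the two.
\end{proof}

\section{Wide Gap Construction}\label{sec:gap}

In this section and the next we assume $(1-\lambda)d>2$, that is,
$$1<\tau<d/2 .$$
Put $\theta=\tau-1$, and let $b\ge1$ be the denominator of $\tau$ in lowest terms.
Every surplus is a multiple of $1/b$.

We shall represent each vertex of a given graph by a candidate cluster whose whole surplus is $1/b$.
Candidates of adjacent vertices will overlap in a small piece.
The gap we need is that cutting this piece costs at least the whole surplus of a candidate.

\begin{definition}
A \emph{block} is a connected graph $R$ of maximum degree at most $d$ such that $s(V(R))=0$,
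\begin{equation}\label{eq:gap}
s(X)\le-1/b\qquad\text{for all }\emptyset\ne X\subsetneq V(R),
\end{equation}
and at least three vertices have degree less than $d$.
Two of these vertices are designated as its \emph{ports}.
\end{definition}

\begin{theorem}\label{th:block}
There is a block with $M=4bd$ vertices.
\end{theorem}

\begin{proof}
For an integer $j$ let $d_j=\lfloor2\tau j\rfloor-\lfloor2\tau(j-1)\rfloor$.
This sequence has period $b$.
Its terms equal $\lfloor2\tau\rfloor$ or $\lceil2\tau\rceil$, so they lie between $2$ and $d$.
Any $\ell$ consecutive terms sum to less than $2\tau\ell+1$, and $M$ consecutive terms sum to exactly $2\tau M$.

Start with the cycle on $\mathbb Z_M$ in which $j$ is adjacent to $j+1$.
Each residue class modulo $2b$ has $2d$ vertices and contains no edge of the cycle, and $d_j$ is constant on it.
On each class place a $(d_j-2)$-regular graph, for instance a union of $d_j-2$ disjoint perfect matchings of $K_{d,d}$.
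In the resulting graph $R$, vertex $j$ has degree $d_j$.
Thus $s(V(R))=0$.
The average degree $2\tau$ is less than $d$, so all $2d$ vertices of some class have degree less than $d$.

Let $X$ be a non-empty proper subset, consisting of $a\ge1$ maximal arcs of the cycle.
Its degrees sum to less than $2\tau|X|+a$, and $2a$ edges of the cycle leave it.
Therefore $2e(X)<2\tau|X|-a$.
So $s(X)$ is a negative multiple of $1/b$.
\end{proof}

Next we attach blocks to a path, in such a way that only the entire path pays for itself.
Let $H$ be a graph with $N$ vertices and independence number $\alpha(H)$.
Let $L$ be the least integer with $L\ge\max(2,N/\theta)$ for which $\theta L$ has fractional part $1-1/b$.
The last condition holds for one of any $b$ consecutive integers, because $\theta$ has denominator $b$.
Set
$$A_0=0,\qquad A_j=\lfloor\theta j\rfloor+1\quad(0<j<L),\qquad A_L=\lfloor\theta L\rfloor+2,$$
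and $r=A_L$.
The sequence $A_j$ is non-decreasing, $r>N$, and both $L$ and $r$ are $\Theta(N)$.
The differences $z_j=A_j-\theta j$ satisfy
\begin{equation}\label{eq:z}
z_0=0,\qquad \frac1b\le z_j\le1\quad(0<j<L),\qquad z_L=1+\frac1b .
\end{equation}

\begin{definition}
The graph $B(H)$ consists of disjoint paths and copies of the block from Theorem \ref{th:block}, joined by edges called \emph{links}.
For each vertex $v$ of $H$ there is a path $P_v$ with $L$ vertices, whose $j$-th vertex is the starting point of $A_j-A_{j-1}$ links.
So $P_v$ has $r$ links.
For each edge $uv$ of $H$ there is a block; one link of $P_u$ ends at its first port and one link of $P_v$ ends at its second port.
Each remaining link ends at the first port of a new block of its own.
\end{definition}

For example, if $\lambda=1/2$ and $d=5$, then $\tau=5/4$ and $L\equiv3\pmod 4$.
The links start at positions $1,4,8,\dots,L-3,L$.

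\begin{theorem}\label{th:gadget}
The graph $B=B(H)$ has $\Theta(N^2)$ vertices and maximum degree at most $d$, and each of its components has a vertex of degree less than $d$. Moreover,
$$\frac{\alpha(H)}{b(L+rM)}\le\Phi(B)\le\frac{\alpha(H)}{bL}.$$
In particular, $\Phi(B)=\Theta(\alpha(H)/N)$.
\end{theorem}

\begin{proof}
We have $NL\le|B|\le N(L+rM)$.
An inner vertex of a path has at most $\lceil\theta\rceil$ links, and an end vertex has at most $\lceil\theta\rceil+1$.
So path vertices have degree at most $\lceil\theta\rceil+2\le\lceil d/2\rceil+1\le d$.
A port receives at most one link, so its degree is also at most $d$.
Every component contains a block, and every block has a vertex of degree less than $d$ that is not a port.

\emph{Lower bound.}
Let $S_v$ be the union of $P_v$ and the $r$ blocks linked to it.
It has $L+rM$ vertices, and
$$s(S_v)=(L-1)+r-\tau L=z_L-1=1/b.$$
If $v$ runs over an independent set of $H$, the sets $S_v$ form a packing.

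\emph{Upper bound.}
Fix a non-empty vertex set $X$ of $B$.
Let $\sigma_v$ be $s(X\cap P_v)$ plus the number of links of $P_v$ with both ends in $X$.
Then
\begin{equation}\label{eq:split}
s(X)=\sum_{v\in V(H)}\sigma_v+\sum_{\text{blocks }R}s(X\cap R),
\end{equation}
and no term of the second sum is positive.

The set $X\cap P_v$ splits into maximal subpaths.
A subpath occupying positions $i+1,\dots,j$ contributes to $\sigma_v$ at most
$$(j-i-1)+(A_j-A_i)-\tau(j-i)=z_j-z_i-1 .$$
By (\ref{eq:z}) this is at most $0$, unless $(i,j)=(0,L)$, when it is $1/b$.
In the latter case one missing link lowers the contribution to $1/b-1\le0$.
Call $v$ \emph{complete} if $X$ contains $P_v$ and the ends of all its links.
We have shown that $\sigma_v=1/b$ if $v$ is complete and $\sigma_v\le0$ otherwise.

Say that $X$ \emph{owns} $v$ if it contains $P_v$ and both ports of every block linked to $P_v$.
Suppose that $v$ is complete but not owned.
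Then some block $R$ linked to $P_v$ has the port used by $P_v$ inside $X$ and its other port outside $X$.
By the gap condition (\ref{eq:gap}), $s(X\cap R)\le-1/b$, which cancels $\sigma_v$.
No other complete vertex is linked to $R$, since the other port is missing from $X$.
So no block is used for two such cancellations.
If $X$ owns $f$ vertices, (\ref{eq:split}) now gives
$$s(X)\le f/b,\qquad\text{while}\qquad|X|\ge fL .$$
Hence a set of positive profit owns a vertex, and its profit is at most $1/(bL)$.

Given a packing, choose an owned vertex for each member of positive profit.
These vertices are distinct, because the members are disjoint.
They are pairwise non-adjacent, because a set owning $u$ and a set owning a neighbour $v$ both contain the ports of the block of $uv$.
So at most $\alpha(H)$ members have positive profit.
\end{proof}

Thus $\Phi$ is hard to approximate.
However, $B(H)$ is not regular, and Theorem \ref{th:residual} does not apply to it.
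We have to raise all degrees to $d$ without creating much new profit.

\section{Embedding into Regular Graphs}\label{sec:embedding}

The missing edges will lead into a large graph in which no small set is worth its price.

\begin{definition}
Let $\eta>0$, $K>0$ and $\rho=\lceil1/\eta\rceil$.
An \emph{$(\eta,K)$-host} is a connected $d$-regular graph $W$ of girth greater than $2\rho$ such that
$$e(Y)\le(\tau-\eta)|Y|\qquad\text{for every vertex set $Y$ with }|Y|<K .$$
\end{definition}

The whole vertex set violates this inequality, so every host has $|W|\ge K$.

\begin{theorem}\label{th:embed}
Let $B$ be a graph of maximum degree at most $d$, each component of which has a vertex of degree less than $d$.
Let $W$ be an $(\eta,K)$-host with $m$ vertices, and put
$$t=2\left\lfloor\frac{m}{4d^{2\rho+2}|B|}\right\rfloor .$$
From $B$ and $W$ one can construct in polynomial time a connected $d$-regular graph $G$ with at most $2m$ vertices such that
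$$t\,\Phi(B)\le\Phi(G)\le t\,\Phi(B)+\frac{dm}{2K}.$$
\end{theorem}

\begin{proof}
\emph{Construction.}
Take disjoint copies $B_1,\dots,B_t$ of $B$.
As $t$ is even, the sum of $d-\deg(x)$ over their vertices is an even number $2w$, and
$$w\le td|B|/2\le m/(4d^{2\rho+1}).$$
Fix a spanning tree of $W$.
More than $m/2$ edges lie outside it.
Among these, greedily choose $w$ edges so that ends of different chosen edges are at distance at least $2\rho$.
This is possible because at most $d^{2\rho}$ vertices lie within distance $2\rho-1$ of a given vertex, so that each choice excludes at most $2d^{2\rho+1}$ edges.

Delete the chosen edges, call the remaining graph $W'$, and call their $2w$ ends \emph{terminals}.
The graph $W'$ is connected.
Any two terminals are at distance at least $2\rho$ in $W'$; for the two ends of one deleted edge this follows from the girth.
Now join each vertex $x$ of each copy to $d-\deg(x)$ terminals, using every terminal once.
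The resulting graph $G$ is simple, connected and $d$-regular, and has $m+t|B|\le2m$ vertices.
The copies are induced subgraphs of $G$, so $\Phi(G)\ge t\Phi(B)$.

\emph{Small parts of the host do not help.}
For $Y\subseteq V(W)$ let $T(Y)$ be the number of terminals in $Y$, and let $e'(Y)$ be the number of edges of $W'$ inside $Y$.
We claim that
\begin{equation}\label{eq:inert}
e'(Y)+T(Y)\le\tau|Y|\qquad\text{if }|Y|<K.
\end{equation}
Both sides add up over the components of $W'[Y]$, so assume that $W'[Y]$ is connected.
If $|Y|\le\rho$, it is a tree with at most one terminal, and the left side is at most $|Y|$.
If $|Y|>\rho$, each terminal in $Y$ has at least $\rho$ vertices of $Y$ within distance $\rho-1$, counting itself.
These neighbourhoods are disjoint, so $T(Y)\le|Y|/\rho\le\eta|Y|$.
Adding $e'(Y)\le(\tau-\eta)|Y|$ proves (\ref{eq:inert}).

\emph{Upper bound.}
Consider a packing in $G$.
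At most $m/K$ of its members contain $K$ or more vertices of $W$, and each has profit at most $d/2$.
Let $X$ be any other member, and put $Y=X\cap V(W)$ and $X_i=X\cap V(B_i)$.
At most $T(Y)$ edges join $Y$ to the copies, so (\ref{eq:inert}) gives $s(X)\le\sum_is(X_i)$.
Consequently
$$\frac{s(X)}{|X|}\le\sum_{i:\,s(X_i)>0}\frac{s(X_i)}{|X_i|}.$$
For a fixed $i$, the sets $X_i$ that occur on the right, as $X$ varies, form a packing in $B_i$.
So these members have total profit at most $t\Phi(B)$.
\end{proof}

For $B=B(H)$ the main term $t\Phi(B)$ will be of order $\alpha(H)m/N^3$.
We therefore need hosts with $K$ of order at least $N^3$, and the smaller they are, the stronger the hardness.
We use three published facts.

\begin{itemize}
\item[(F1)] A graph of average degree $\bar d\ge2$ and girth at least $2h+1$ has at least $1+\bar d\sum_{i=0}^{h-1}(\bar d-1)^i\ge(\bar d-1)^h$ vertices \cite{AHL}.
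\item[(F2)] Fix $d\ge3$, $g\ge2$ and $\theta>0$, and let $m\to\infty$ through even integers.
In the pairing model of $d$-regular multigraphs on $m$ vertices, the probability of having no cycle of length at most $g$, loops and double edges included, tends to a positive constant.
Conditioned on being simple, the graph is uniformly distributed, and it is connected with probability $1-o(1)$ \cite{Wormald}.
There is also a constant $\beta>0$ such that, with probability $1-o(1)$, the uniform graph has $\partial(Y)\ge(d-2-\theta)|Y|$ for all $Y$ with $|Y|\le\beta m$ \cite[Section 4.6]{HLW}.
\item[(F3)] Let $p\equiv1\pmod4$ be a fixed prime.
For each sufficiently large prime $q\equiv1\pmod4$ one can construct, in time polynomial in $q$, a connected $(p+1)$-regular graph with $q(q^2-1)$ or $q(q^2-1)/2$ vertices, girth at least $2\log_pq$, and second largest adjacency eigenvalue at most $2\sqrt p$ \cite{LPS}.
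\end{itemize}

\begin{theorem}\label{th:hosts}
In each of the following cases there is a constant $\eta>0$ such that, for all large $N$, an $(\eta,K)$-host with $K=\Omega(N^3)$ and $O(N^\gamma)$ vertices can be constructed in time polynomial in $N$:
\begin{itemize}
\item[(i)] deterministically, with $\gamma=6\ln d/\ln\tau$;
\item[(ii)] with success probability $1-o(1)$, with $\gamma=3$;
\item[(iii)] deterministically, with $\gamma=3$, if $p=d-1$ is a prime, $p\equiv1\pmod 4$ and $\tau>\sqrt p$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $\eta=\theta/2$, $h=\lceil3\log_\tau N\rceil$ and $g=2h$.
Start with $4d^{g+2}=O(N^\gamma)$ isolated vertices.
Following \cite{ES}, we increase the number of edges one at a time, keeping the degrees at most $d$ and the girth greater than $g$.

Suppose that the graph is not yet $d$-regular.
The sum of $d-\deg$ is then positive and even.
So we can choose vertices $u,v$ of degree less than $d$, with $u=v$ only if this vertex has degree at most $d-2$.
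At most $2d^{g+2}$ vertices lie within distance $g+1$ of $\{u,v\}$, so some vertex $x$ lies farther away.
If $\deg(x)<d$, add the edge $ux$; this creates no cycle of length at most $g$.
Otherwise take a neighbour $y$ of $x$ and replace the edge $xy$ by $ux$ and $vy$.
A new cycle contains either an old path from $\{u,v\}$ to $\{x,y\}$ or an old path from $x$ to $y$ that avoids the edge $xy$.
Such a path has length at least $g$, so the cycle is longer than $g$.

The process ends with a $d$-regular graph.
Let $W$ be one of its components.
For large $N$ its girth exceeds $2\rho$.
If $e(Y)>(\tau-\eta)|Y|$, then $W[Y]$ has average degree greater than $2+\theta=1+\tau$, and (F1) gives $|Y|\ge\tau^h\ge N^3$.
So we may take $K=N^3$.

(ii) Put $\eta=\theta/2$ and $m=2N^3$.
Draw $N$ independent pairings and keep the first with no cycle of length at most $2\rho$.
By (F2) there is one with probability $1-o(1)$.
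It is a uniform $d$-regular graph conditioned on an event of probability bounded away from zero.
Hence it is connected and has the expansion property in (F2) with probability $1-o(1)$.
That property says that $2e(Y)\le(2+\theta)|Y|=2(\tau-\eta)|Y|$ for $|Y|\le\beta m$.
So we may take $K=\beta m$.

(iii) For large $N$ there is a prime $q\equiv1\pmod4$ between $N$ and $2N$, by the prime number theorem for arithmetic progressions.
Let $W$ be the graph in (F3).
It has $m=\Theta(N^3)$ vertices, and its girth tends to infinity with $N$.
Splitting the indicator vector of $Y$ into its constant part and the orthogonal part gives
$$2e(Y)\le\frac{d|Y|^2}{m}+2\sqrt p\,|Y| .$$
So we may take $\eta=(\tau-\sqrt p)/2$ and $K=2\eta m/d$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Fix a rational $\lambda\in(0,1)$ and an integer $d$ with $(1-\lambda)d>2$, and let $0<\varepsilon<1/3$.
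The following hold for connected simple $d$-regular graphs $G$ with $n$ vertices.
\begin{itemize}
\item[(i)] Deciding whether $\OPT(G)$ reaches a given rational number is NP-complete.
Approximating $\OPT(G)$ within $n^c$ is NP-hard for every $c$ with $0<c<\ln\tau/(6\ln d)$.
\item[(ii)] No polynomial-time algorithm approximates $\OPT(G)$ within $n^{1/3-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(iii)] If $d-1$ is a prime congruent to $1$ modulo $4$ and $(1-\lambda)d>2\sqrt{d-1}$, then approximating $\OPT(G)$ within $n^{1/3-\varepsilon}$ is NP-hard.
\end{itemize}
\end{theorem}

\begin{proof}
For every $\xi\in(0,1/2)$ it is NP-hard to distinguish graphs $H$ on $N$ vertices with $\alpha(H)\ge N^{1-\xi}$ from those with $\alpha(H)\le N^{\xi}$.
This is H{\aa}stad's theorem \cite{Hastad}, as derandomized by Zuckerman \cite{Zuckerman}.

Given such an $H$ with $N$ large, construct $B=B(H)$ and the host $W$ from the corresponding case of Theorem \ref{th:hosts}.
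Let $G$ be the graph from Theorem \ref{th:embed}.
Since $m\ge K=\Omega(N^3)$ and $|B|=\Theta(N^2)$, we have $t=\Theta(m/N^2)$.
By Theorem \ref{th:gadget},
$$t\,\Phi(B)=\Theta\bigl(\alpha(H)\,m/N^3\bigr),\qquad\text{while}\qquad\frac{dm}{2K}=O(m/N^3).$$
As $\alpha(H)\ge1$, Theorems \ref{th:embed} and \ref{th:residual} yield rational constants $c_1,c_2>0$ with
\begin{equation}\label{eq:final}
c_1\,\alpha(H)\frac m{N^3}\le\OPT(G)\le c_2\,\alpha(H)\frac m{N^3}.
\end{equation}
Thus, for the two kinds of $H$, the value $\OPT(G)$ is respectively at least $c_1mN^{-2-\xi}$ and at most $c_2mN^{-3+\xi}$.
These bounds differ by the factor $(c_1/c_2)N^{1-2\xi}$.

Let $0<c<1/\gamma$ and choose a rational $\xi>0$ with $1-2\xi>\gamma c$.
Since $n\le2m=O(N^\gamma)$, that factor exceeds $2n^c$ for large $N$.
So an approximation within $n^c$ distinguishes the two kinds of $H$, and so does a comparison of $\OPT(G)$ with a rational threshold between the two bounds.
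The reduction is deterministic in cases (i) and (iii).
In case (ii) it errs with probability $o(1)$.
Finally, the decision problem is in NP, with a clustering as the certificate.
\end{proof}

For every $\lambda$, infinitely many $d$ satisfy the hypothesis of (iii).
For $\lambda=1/2$ the degree $d=18$ does, because $9>2\sqrt{17}$, while (i) and (ii) apply to every $d\ge5$.

\section{Low Prices}\label{sec:low}

The construction needed $\tau>1$, so that a long path has a large deficit.
We now show that this condition cannot be relaxed unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:alg}
Let $d\ge3$.
In a $d$-regular graph $G$ with $n$ vertices one can find in polynomial time a clustering with
\begin{itemize}
\item[(i)] $D_\lambda=\Omega(\OPT(G))$, if $(1-\lambda)d<2$;
\item[(ii)] $D_\lambda=\Omega(\OPT(G)/\log^3n)$, if $(1-\lambda)d=2$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{th:residual} it suffices to find a packing whose profit is the stated fraction of $\Phi=\Phi(G)$.

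(i) Here $\tau<1$. Let $S=\lceil2/(1-\tau)\rceil$.
Take every component with fewer than $S$ vertices.
In the other components, greedily take a maximal family of disjoint connected sets of size $S$.
Each chosen set has profit at least $1-1/S-\tau\ge(1-\tau)/2$.
A vertex of a large component lies in a connected set of size $S$, which by maximality meets a chosen set.
So every vertex is within distance $S-1$ of a chosen set, and there are at least $n/(Sd^S)$ chosen sets.
The profit is $\Omega(n)$, whereas $\Phi\le dn/2$.

(ii) Here $\tau=1$, so $s(X)=e(X)-|X|$ is an integer.
Also $\Phi\ge d/2-1>0$.

\emph{Step 1: we find a set $U$ with $s(U)>0$ and $s(U)^2/|U|=\Omega(\Phi/\log n)$.}
Take an optimal packing whose members all have positive profit.
These profits lie in $[1/n,d/2]$.
Hence, for one of the $O(\log n)$ numbers $\mu=2^i/n\le d/2$ with $i\ge0$, the number $k$ of members with profit in $[\mu,2\mu)$ satisfies $k\mu=\Omega(\Phi/\log n)$.
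The surplus of their union $Z$ is at least the sum of their surpluses.
So $s(Z)\ge k$ and $s(Z)\ge\mu|Z|$.

A set $U$ maximizing $e(U)-(1+\mu/2)|U|$ can be computed by one minimum cut \cite{Goldberg}.
Comparison with $Z$ gives
$$s(U)-\mu|U|/2\ge s(Z)/2\ge k/2.$$
Thus $s(U)\ge k/2$ and $s(U)/|U|\ge\mu/2$, so $s(U)^2/|U|\ge k\mu/4$.
We try all values of $\mu$ and, among the resulting sets of positive surplus, keep one with the largest $s(U)^2/|U|$.

\emph{Step 2: we find $\Omega(s(U)/\log n)$ disjoint subsets of $U$ with surplus at least $1$.}
We maintain a multigraph $J$, initially $G[U]$, together with a subdivision of $J$ in the unused part of $G[U]$.
Its \emph{excess} is its number of edges minus its number of vertices.
Apply the following rules for as long as possible.
Delete a vertex of degree at most $1$.
Delete a vertex whose only edge is a loop.
Replace any other vertex of degree $2$ and its two edges by a single edge.
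These rules neither decrease the excess nor increase a degree.

If the excess is positive, $J$ is now non-empty and has minimum degree at least $3$.
Grow a breadth-first tree from any vertex, and let $h=\lceil\log_2n\rceil$.
Let $n_i$ be the number of vertices at depth $i$, and let $y_i$ be the number of ends of non-tree edges at depth $i$.
Then $n_1\ge3-y_0$, and $n_{i+1}\ge2n_i-y_i$ for $i\ge1$.
It follows that
$$2^h\ge n>n_{h+1}\ge2^h\Bigl(3-\sum_{i=0}^h y_i\Bigr).$$
So $\sum_{i\le h}y_i>2$, and at least two non-tree edges have an end at depth at most $h$.
Two such edges, with the tree paths from their ends to the root, form a subgraph of $J$ with excess $1$ and at most $4h+5$ vertices.
The vertex set $X$ of its subdivision in $G$ has $s(X)\ge1$.
Output $X$, delete the vertices of this subgraph from $J$, and start the next round by applying the rules again.

Each round lowers the excess by at most $d(4h+5)$.
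We therefore obtain disjoint sets $X_1,\dots,X_\ell\subseteq U$ with $\ell\ge s(U)/(d(4h+5))$.
By the Cauchy--Schwarz inequality their profit is at least
$$\sum_{i=1}^\ell\frac1{|X_i|}\ge\frac{\ell^2}{|U|}
=\Omega\Bigl(\frac{s(U)^2}{|U|\log^2n}\Bigr)=\Omega\Bigl(\frac{\Phi}{\log^3n}\Bigr),$$
as required.
\end{proof}

\section{Discussion}\label{sec:discussion}

A reduction to modularity density cannot prescribe the number of clusters.
In particular it must compete with the clustering that has only one, which the variant in \cite{SMT} excludes by definition.
In our instances the number of profitable clusters is itself the quantity that is hard to compute.
When $\alpha(H)$ is large, (\ref{eq:final}) far exceeds the value $2\lambda d$ of a single cluster.
The lower bounds of Theorem \ref{th:main} therefore hold for the variant of \cite{SMT} as well.

The objective has terms of both signs, but the inapproximability does not come from an optimum close to zero.
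On a $d$-regular graph the optimum is always at least $2\lambda d$.
Nor does it come from the difficulty of finding one good community, which is a polynomial-time task \cite{MK}.
In $B(H)$ the candidates $S_v$ are listed explicitly, and the difficulty is to choose many disjoint ones.

The gaps we use are wide only in the residual sense of \cite{Klopotek}.
A candidate has $\Theta(N)$ edges, and cutting one of its blocks loses only a constant number of them.
But once the price is subtracted, the candidate has just $1/b$ left, and the cut takes all of it.
Theorem \ref{th:embed} keeps this balance intact, because on a regular graph the edges leaving a cluster enter the objective only through the price.

\section{Conclusions}\label{sec:conclusions}

Maximizing modularity density is NP-hard, and so is approximating the maximum within $n^{1/3-\varepsilon}$, for every fixed rational resolution $\lambda\in(0,1)$.
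If $\mathrm P\ne\mathrm{NP}$, a polylogarithmic ratio is achievable on $d$-regular graphs, $d\ge3$, exactly when $(1-\lambda)d\le2$.

We have not determined the best exponent.
On arbitrary graphs, taking the connected components as clusters gives ratio at most $n$, since a component with an edge contributes at least $2\lambda$ and $\OPT(G)\le2\lambda n$.
So the exponent lies between $1/3$ and $1$.
For $\lambda=1/2$ we also leave open the complexity of exact maximization on $3$-regular and $4$-regular graphs, and whether degree $4$ admits a constant ratio.

\begin{thebibliography}{99}

\bibitem{AHL} N. Alon, S. Hoory and N. Linial. The Moore bound for irregular graphs. \emph{Graphs and Combinatorics} 18:53--57, 2002.

\bibitem{Aziz} H. Aziz, S. Gaspers, J. Gudmundsson, J. Mestre and H. T\"aubig. Welfare maximization in fractional hedonic games. In \emph{Proc. IJCAI}, 2015.

\bibitem{BCC} C. Bazgan, K. Casel and P. Cazals. Dense graph partitioning on sparse and dense graphs. arXiv:2107.13282, 2021.

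\bibitem{Brandes} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski and D. Wagner. On modularity clustering. \emph{IEEE Trans. Knowl. Data Eng.} 20(2):172--188, 2008.

\bibitem{Costa} A. Costa. Some remarks on modularity density. arXiv:1409.4063, 2014.

\bibitem{Dhillon} I. S. Dhillon, Y. Guan and B. Kulis. Weighted graph cuts without eigenvectors: a multilevel approach. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 29(11):1944--1957, 2007.

\bibitem{Dinh} T. N. Dinh, X. Li and M. T. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. arXiv:1602.01016, 2016.

\bibitem{EP} P. Erd\H{o}s and L. P\'osa. On independent circuits contained in a graph. \emph{Canad. J. Math.} 17:347--352, 1965.

\bibitem{ES} P. Erd\H{o}s and H. Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12:251--257, 1963.

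\bibitem{Goldberg} A. V. Goldberg. Finding a maximum density subgraph. Technical Report UCB/CSD-84-171, University of California, Berkeley, 1984.

\bibitem{Hastad} J. H{\aa}stad. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Math.} 182:105--142, 1999.

\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43:439--561, 2006.

\bibitem{Karp} R. M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Klopotek} M. A. K{\l}opotek. High-dimensional wide gap $k$-means versus clustering axioms. arXiv:2211.17036, 2022.

\bibitem{Li} Z. Li, S. Zhang, R.-S. Wang, X.-S. Zhang and L. Chen. Quantitative function for community detection. \emph{Phys. Rev. E} 77:036109, 2008.

\bibitem{Lingoes} J. C. Lingoes. Some boundary conditions for a monotone analysis of symmetric matrices. \emph{Psychometrika} 36:195--203, 1971.

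\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica} 8:261--277, 1988.

\bibitem{MK} A. Miyauchi and N. Kakimura. Finding a dense subgraph with sparse cut. In \emph{Proc. CIKM}, 2018.

\bibitem{Roth} V. Roth, J. Laub, M. Kawanabe and J. M. Buhmann. Optimal cluster preserving embedding of nonmetric proximity data. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25(12):1540--1551, 2003.

\bibitem{RV} A. Ruci\'nski and A. Vince. Strongly balanced graphs and random graphs. \emph{J. Graph Theory} 10:251--264, 1986.

\bibitem{SMT} I. Sukeda, A. Miyauchi and A. Takeda. A study on modularity density maximization: column generation acceleration and computational complexity analysis. arXiv:2206.10901, 2022.

\bibitem{Wormald} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics 1999}, pages 239--298. Cambridge University Press, 1999.

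\bibitem{Zuckerman} D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3:103--128, 2007.

\end{thebibliography}

\end{document}
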